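# On the optimal convergence rate in the central limit theorem for linearly negative quadrant dependent random variables and its applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Berry–Esseen problem for linearly negative quadrant dependent (LNQD) random variables (rv's) whose covariance tails are $O(r^{-\delta})$. For bounded rv's we obtain the rate $O(n^{-1/2})$ when $\delta>1/2$, and $O((\log n/n)^{\delta})$ when $\delta<1/2$. Both rates are optimal, and the first one fails at $\delta=1/2$. Stationarity is not needed, and a moment of order $p>3$ suffices for the rate $n^{-1/2}$. This improves the rate $O(n^{-1/9})$ stated by El Alem, Guessoum, Tatachak and Sadki for bounded rv's and $\delta\ge1$. Their statement also allows a dominating constant $M>1$, but we show that the central limit theorem itself can then fail. An application to wavelet regression is given.

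## 1 Introduction

### 1.1 Brief overview

For independent, identically distributed rv's with a third moment, the error in the central limit theorem (CLT) is $O(n^{-1/2})$, by Berry ([2], 1941) and Esseen ([7], 1942). Under quadrant dependence, Newman ([16], 1984) showed that covariance conditions are enough for the CLT. Bounds on the error from such conditions have been slower than the classical one.

Under exponential decay of the covariances, Birkel ([3], 1988) reached $n^{-1/2}$ up to logarithms for positively associated rv's. Pan ([17], 1997) obtained $O(n^{-1/2}\log^2n)$ for negatively associated (NA) rv's under the same decay. For LNQD rv's, the estimate of Wang and Zhang ([20], 2006) is at best $O(n^{-1/5})$. These two results are quoted as reported in [6]. For sample quantiles, Yang et al. ([22], 2011) found $O(n^{-1/9})$ in the NA case, and Hu et al. ([10], 2018) a rate near $n^{-1/4}\log n$ in the LNQD case. Wiroonsri ([21], 2018) proved a Wasserstein bound of order $n^{-1/4}$ for bounded NA sequences with exponentially decaying covariances.

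El Alem et al. ([6], 2025) stated the rate $O(n^{-1/9})$ for bounded linearly extended negative quadrant dependent (LENQD) rv's with polynomial covariance decay. Optimal rates are known for functions of independent innovations, see Jirak ([11], 2026), where a critical exponent $1/2$ also appears. The hypotheses there bound coupling coefficients rather than covariances.

### 1.2 Concept of LNQD and LENQD rv's

The following notions are taken from Lehmann ([13], 1966), Newman ([16], 1984) and Li et al. ([14], 2023).

**Definition 1.1.** A pair $(U,V)$ is ENQD with constant $M\ge1$ if, for all real $x,y$,
$$P(U\le x,V\le y)\le MP(U\le x)P(V\le y),\qquad P(U>x,V>y)\le MP(U>x)P(V>y).$$
It is NQD if one can take $M=1$.

**Definition 1.2.** A sequence $\{X_n\}$ is LENQD with constant $M$ if the pair $\left(\sum_{i\in A}r_iX_i,\sum_{j\in B}r_jX_j\right)$ is ENQD with constant $M$ for all disjoint finite sets $A,B$ and all positive weights. It is LNQD if one can take $M=1$.

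Every NA sequence is LNQD. Example 3.1 shows that the theorem of [6] is false for every $M>1$. Our purpose is to find the exact rate in the remaining case $M=1$.

The main step is a one-sided inequality. If $F$ is a logistic distribution function whose scale exceeds the size of a block sum $x$, then $xF(x+y)$ has a positive mixed derivative. Negative dependence therefore gives a sign to the most difficult term in Stein's identity. We use this sign at every dyadic scale, and a smoothing inequality turns it into a two-sided bound.

Several tools come from earlier work. Stein's method was combined with blocks and covariance inequalities by Goldstein and Wiroonsri ([9], 2018) and in [21]. We also use the convex comparison argument of Shao ([19], 2000), a metric of the type introduced by Zolotarev ([23], 1997), and a self-bounding argument in the spirit of Bolthausen ([4], 1984).

### 1.3 Nonparametric regression model

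Let $Y_i=f(x_i)+\varepsilon_i$, $1\le i\le n$, with fixed design points $x_i\in\Gamma_i=[s_{i-1},s_i)$, where $0=s_0<\dots<s_n=1$. Given a scaling function $\phi$ and a level $k=k(n)$, the wavelet estimator of Antoniadis et al. ([1], 1994) is
$$f_n(x)=\sum_{i=1}^nY_i\int_{\Gamma_i}E_k(x,s)\,ds,\qquad E_k(x,s)=2^k\sum_{j\in\mathbb Z}\phi(2^kx-j)\phi(2^ks-j).$$

Section 2 states the results and Section 3 gives two examples. The lemmas are proved in Section 4 and the theorems in Section 5.

We write $Z$ for a standard normal rv, $\Phi$ for its distribution function, $\|\cdot\|$ for the supremum norm, $\mathbb I$ for an indicator and $[x]$ for the integer part. A *sign* is a rv uniform on $\{-1,1\}$. Starred rv's are independent copies of the unstarred ones. The constants $c,C$ may change between occurrences.

## 2 Main results

Put $S_n=\sum_{i=1}^nX_i$, $V_n^2=\operatorname{Var}(S_n)$ and $\Delta_n=\sup_y|P(S_n/V_n\le y)-\Phi(y)|$. We use three assumptions.

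- **(C0)** $E|X_i|^p\le1$ for all $i$, where $p>2$.
- **(C1)** $\sup_i\sum_{j:|j-i|\ge r}|\operatorname{Cov}(X_i,X_j)|\le c_0r^{-\delta}$ for all $r\ge1$, where $\delta>0$.
- **(C2)** $\liminf_n n^{-1}V_n^2>0$.

The bound $1$ in (C0) is only a normalization. Set $\kappa=\min(p-2,2\delta)$.

**Theorem 2.1.** *Let $\{X_n\}$ be a zero mean LNQD sequence satisfying (C0) and (C1). There is $C=C(p,\delta,c_0)$ such that, whenever $V_n>0$,*
$$\Delta_n\le C\,\frac{n\,\Lambda(V_n)}{V_n^3},\qquad 
\Lambda(v)=\begin{cases}1,&\kappa>1,\\ \log^7(e+v),&\kappa=1,\\ (1+v)^{3-p}+(1+v)^{1-2\delta}\log^\delta(e+v),&\kappa<1.\end{cases}\tag{2.1}$$
*If (C2) also holds, then $\Delta_n=O(\rho(n))$, where*
$$\rho(n)=\begin{cases}n^{-1/2},&\kappa>1,\\ n^{-1/2}\log^7n,&\kappa=1,\\ n^{-(p-2)/2}+(\log n/n)^\delta,&\kappa<1.\end{cases}$$

**Remark 2.2** (Discussion).

- Theorem 2.1 of [6] assumes bounded rv's and $\delta\ge1$. In this setting, with $M=1$, the rate improves from $n^{-1/9}$ to $n^{-1/2}$. In fact $p>3$ and $\delta>1/2$ suffice.
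- For $p>3$ we remove the logarithms from Pan's bound, replace exponential by polynomial decay, and weaken NA to LNQD.
- When $\kappa=1$, the rate is determined only up to logarithms. For NA sequences with exactly three moments and exponential decay, Pan's power of the logarithm is smaller than ours.

The second result shows that the rates for $\kappa\neq1$ cannot be improved.

**Theorem 2.3.** *The following sequences have zero mean and satisfy (C0)–(C2).*

1. *For independent signs, $\limsup n^{1/2}\Delta_n>0$.*
2. *For each $0<\delta\le1/2$, there is an NA sequence of signs with $\limsup\,(n/\log n)^\delta\Delta_n>0$.*
3. *For each $2<p<3$, there is an independent sequence with $\limsup n^{(p-2)/2}\Delta_n>0$.*

**Remark 2.4.** Parts 1 and 3 are classical in nature. Part 2, with Theorem 2.1, shows that (C1) and (C2) guarantee the rate $n^{-1/2}$ for bounded LNQD rv's if and only if $\delta>1/2$. The sequence in part 2 is not stationary.

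In [6], (C1) is written for $i=1$ only, although the proof uses it for all $i$. The two forms agree for weakly stationary sequences. In general the uniform form is needed. In our sequence for part 2, $X_1$ is independent of all but finitely many terms, while $\delta$ can be arbitrarily small.

Since (2.1) is not asymptotic, it applies to weighted sums.

**Theorem 2.5.** *Let $\{\varepsilon_i\}$ be zero mean LNQD errors satisfying (C0) and (C1). Let $\phi$ be bounded, nonnegative and compactly supported, and let $c_1/n\le s_i-s_{i-1}\le c_2/n$ with $c_1>0$. Suppose that $N_n=n/2^k\to\infty$ and $\liminf N_n\operatorname{Var}f_n(x)>0$. Then*
$$\sup_y\left|P\left(\frac{f_n(x)-Ef_n(x)}{\sqrt{\operatorname{Var}f_n(x)}}\le y\right)-\Phi(y)\right|=O(\rho(N_n)).$$
*Centering at $f(x)$ adds the term $O(N_n^{1/2}|Ef_n(x)-f(x)|)$.*

**Remark 2.6.** For $p>3$ and $\delta>1/2$ the rate is $\sqrt{2^k/n}$. Here $\operatorname{Var}f_n(x)=O(1/N_n)$, which is why our variance condition differs from the one in [6].

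## 3 Examples

**Example 3.1 (No CLT for $M>1$).** We use a standard scale mixture. Let $\xi_i$ be independent signs, and let $J$ be independent of them, with $P(J=0)=q=1-P(J=1)$ and $0<q<1$. The sequence $X_i=J\xi_i$ is stationary, bounded, centered and uncorrelated, and $V_n^2=(1-q)n$. But $P(S_n=0)\ge q$, so $\Delta_n\ge q/2$ for all $n$.

Let $U,V$ be weighted sums of the $\xi_i$ over disjoint sets. They are independent and symmetric. Hence $\mathbb I(0>x)\le2P(U>x)$, and likewise for $V$, so
$$P(JU>x,JV>y)\le(1+3q)P(U>x)P(V>y)\le\frac{1+3q}{(1-q)^2}P(JU>x)P(JV>y).$$
Lower quadrants are treated in the same way. For any $M>1$, the sequence is therefore LENQD with constant $M$ once $q$ is small.

The example also contradicts the characteristic function inequality used in [6, Lemma 4.3]. That inequality would give $S_n$ the law of a sum of independent copies of the $X_i$.

**Example 3.2 (Conditioned signs).** Take $m\ge2$ independent signs with sum $T$, and condition on $|T|\le t$, where $t\ge1$. Pemantle ([18], 2000, Theorem 2.7) proved that an exchangeable binary vector is NA if $P(j\text{ ones})/\binom mj$ is log-concave in $j$ and has no internal zeros. Here this sequence is proportional to the indicator of an interval, so the conditioned vector is NA.

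Its coordinates are still signs. If $Y$ is its sum and $EY^2=m(1-d)$, then each pair of coordinates has covariance $-d/(m-1)\le0$. These vectors are the blocks used for Theorem 2.3.

## 4 Some useful lemmas

In this section and in Section 5.1, $\{X_n\}$ is zero mean, LNQD and satisfies (C0)–(C1). Constants depend only on $p,\delta,c_0$.

Replacing $p$ by $\min(p,7/2)$ and $\delta$ by $\min(\delta,3/4)$ preserves the assumptions and the order of $\Lambda$. So we assume $p\le7/2$ and $\delta\le3/4$, and put $\alpha=2/p\in(1/2,1)$.

For a finite set $A$, let $S_A=\sum_{i\in A}X_i$ and $\sigma_A^2=\operatorname{Var}(S_A)$. Covariances are nonpositive, so $\sigma_A^2\le|A|$. Let $\Delta_A$ be the Kolmogorov distance between $S_A$ and $\sigma_AZ$. Define
$$\omega(s)=(1+s)^{2-p}+\left(\frac{\log(e+s)}{(1+s)^2}\right)^\delta,\qquad\Omega(s)=\int_0^s\omega(t)\,dt .$$
The function $\omega$ is decreasing. It has order $(1+s)^{-\kappa}\log^b(e+s)$, where $b=\delta$ if $2\delta\le p-2$ and $b=0$ otherwise. For $s\ge1$, $\Omega(s)$ therefore has order $1$, $\log^{1+b}(e+s)$ or $s\omega(s)$, according as $\kappa>1$, $\kappa=1$ or $\kappa<1$. With $\gamma=\min(\kappa,1)/2$, it follows that for $s,t\ge1$ and $0<\epsilon\le1$,
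$$s\omega(s)\le\Omega(s),\qquad\omega(\epsilon s)\le C\epsilon^{-\kappa}\omega(s),\qquad\frac{\Omega(ts)}{ts}\le Ct^{-\gamma}\frac{\Omega(s)}s.\tag{4.1}$$

**Lemma 4.1** (Hoeffding's identity, see [13, 16]). *Let $(U,V)$ be NQD and square integrable, and put*
$$H(x,y)=P(U>x)P(V>y)-P(U>x,V>y)\ge0 .$$
*Let $\Psi$ have at most quadratic growth. Suppose that it has a bounded mixed derivative $\Psi_{xy}$, in the sense that its increment over each rectangle is the integral of $\Psi_{xy}$. Then*
$$E\Psi(U^*,V^*)-E\Psi(U,V)=\iint\Psi_{xy}H\,dx\,dy.$$
*In particular, $\iint H=|\operatorname{Cov}(U,V)|$.*

*Proof.* The increment $\Psi(U,V)-\Psi(U,0)-\Psi(0,V)+\Psi(0,0)$ equals
$$\iint\Psi_{xy}(x,y)\{\mathbb I(U>x)-\mathbb I(0>x)\}\{\mathbb I(V>y)-\mathbb I(0>y)\}\,dx\,dy.$$
Take expectations under both joint laws and subtract. ∎

We recall the Fuk–Nagaev inequality (Nagaev [15], 1979, Corollary 1.8). If $Y$ is a sum of $m$ independent centered rv's satisfying (C0), then
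$$P(|Y|>x)\le Cmx^{-p}+2\exp(-c_px^2/m),\qquad x>0,\tag{4.2}$$
where we may take $0<c_p\le1/2$. Define the block length
$$m(s)=\left[\frac{c_ps^2}{4p\log s}\right],\qquad s\ge s_*,$$
where $s_*\ge e$ is fixed so that $m(s_*)\ge1$. Then $m(s)\le s^2/8$ and $m(s)^{-\delta}\le C\omega(s)$.

**Lemma 4.2.** *Let $s\ge s_*$ and $1\le|B|\le m(s)$. Let $Y$ be any of $S_B$, $S_B^\circ=\sum_{i\in B}X_i^*$ and $\sigma_BZ$. Put $h_t(x)=((|x|-t)^+)^2$. Then, for $t\ge s/2$ and $q\in\{1,2,1+p/2\}$,*
$$Eh_t(Y)\le C|B|t^{2-p},\qquad E|Y|^q\mathbb I(|Y|>s)\le C|B|s^{q-p}.$$

*Proof.* Both $S_B^\circ$ and $\sigma_BZ$ satisfy (4.2) with $m=|B|$. For $x=vs/2$ with $v\ge1$, the exponential is at most $s^{-pv^2}\le x^{-p}$. Integration gives the first bound for these two rv's.

Since $h_t''\ge0$, Lemma 4.1 applied to one summand at a time gives $Eh_t(S_B)\le Eh_t(S_B^\circ)$.

Finally, $P(|Y|>x)\le4x^{-2}Eh_{x/2}(Y)\le C|B|x^{-p}$ for $x\ge s$. The second bound follows because $q<p$. ∎

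The *$s$-partition* of $A$ cuts $A$, in increasing order, into blocks of $m(s)$ elements. The last block may be shorter.

**Lemma 4.3.** *If $B$ consists of consecutive elements of $A$, then $|\operatorname{Cov}(S_B,S_{A\setminus B})|\le C|B|^{1-\delta}$. For the $s$-partition,*
$$\sum_B\sigma_B^2-\sigma_A^2=\sum_B|\operatorname{Cov}(S_B,S_{A\setminus B})|\le C|A|\omega(s).$$

*Proof.* The $r$-th element of $B$ is at distance at least $\min(r,|B|+1-r)$ from $A\setminus B$. So (C1) gives the first bound. The sum over blocks vanishes if there is only one block. Otherwise there are at most $2|A|/m(s)$ blocks. ∎

**Lemma 4.4.** *Let $L>0$, and let $\mathcal G$ be the class of $g\in C^2$ with $|g''(x)-g''(y)|\le\min(|x-y|,L)$. Then*
$$\zeta(A):=\sup_{g\in\mathcal G}|Eg(S_A)-Eg(\sigma_AZ)|\le C|A|\Omega(L).$$

*Proof.* Split $A$ into two consecutive parts whose sizes differ by at most one, and repeat down to singletons. Let $D=D'\cup D''$ be an internal node of this tree, and let $H$ be the kernel of $(S_{D'},S_{D''})$. Denote by $\pi_D$ the image of $H\,dx\,dy$ under $(x,y)\mapsto x+y$.

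The mass $c_D$ of $\pi_D$ is at most $C|D|^{1-\delta}$. Sizes along a branch grow by a factor at least $3/2$, so for $x\ge0$,
$$\sum_{|D|>x}c_D\le C\sum_{i\in A}\ \sum_{D\ni i,\ |D|>x}|D|^{-\delta}\le C|A|(1+x)^{-\delta}.\tag{4.3}$$
We claim that
$$\sum_D\pi_D(|x|>s)\le C|A|\omega(s),\qquad s\ge0.\tag{4.4}$$
For $s<s_*$ this follows from (4.3). For $s\ge s_*$, (4.3) handles the nodes with $|D|>m(s)$.

The maximal nodes $B$ with $|B|\le m(s)$ partition $A$. Inside such a $B$, replace $S_D$ by $S_{D'}^*+S_{D''}^*$ one node at a time, parents first. Lemma 4.1 gives
$$Eh_{s/2}(S_B^\circ)-Eh_{s/2}(S_B)=\sum_{D\subseteq B}\int Eh_{s/2}''(x+R_D)\,\pi_D(dx).$$
Here $R_D$ is the rest of the sum at the time $D$ is treated. It is centered, with variance at most $|B|\le s^2/8$. By Chebyshev's inequality, for $|x|>s$ the nonnegative integrand is at least $2P(|R_D|\le s/2)\ge1$. Lemma 4.2 now gives $\sum_{D\subseteq B}\pi_D(|x|>s)\le C|B|s^{2-p}$, which proves (4.4).

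To bound $\zeta(D)$, subtract a quadratic from $g$, so that $|g''(x)|\le\min(|x|,L)$. Compare in turn
$$S_D,\qquad S_{D'}^*+S_{D''}^*,\qquad(\sigma_D^2+2c_D)^{1/2}Z,\qquad\sigma_DZ.$$
The three comparisons use Lemma 4.1, the translation invariance of $\mathcal G$, and $\frac d{dv}Eg(\sqrt vZ)=\frac12Eg''(\sqrt vZ)$. They give
$$\zeta(D)\le\int\min(|x|,L)\,\pi_D(dx)+\zeta(D')+\zeta(D'')+c_D\min(\sqrt{|D|},L).$$
Write $\min(x,L)=\int_0^L\mathbb I(x>s)\,ds$. By (4.4) and (4.3), the first and last terms sum over the tree to at most $C|A|\Omega(L)$.

For a leaf, Taylor's formula bounds $\zeta(\{i\})$ by the sum of $EY^2\min(|Y|,L)$ over $Y=X_i$ and $Y=\sigma_{\{i\}}Z$. Each term equals $\int_0^LEY^2\mathbb I(|Y|>s)\,ds$, which is at most $C\Omega(L)$ by (C0). ∎

Define the Stein discrepancy
$$\mathcal D_A(G)=E[S_AG(S_A)-\sigma_A^2G'(S_A)].$$
For a partition of $A$ into blocks, put $\Psi_B(x,y)=xG(x+y)-\sigma_B^2G'(x+y)$. Then
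$$\mathcal D_A(G)=\sum_BE\Psi_B(S_B,S_{A\setminus B})+\Big(\sum_B\sigma_B^2-\sigma_A^2\Big)EG'(S_A).\tag{4.5}$$

**Lemma 4.5.** *If $L\ge s_*$ and $\|G^{(j)}\|\le L^{1-j}$ for $1\le j\le4$, then $|\mathcal D_A(G)|\le C|A|\Omega(L)/L$.*

*Proof.* Fix a smooth $\tau_0:\mathbb R\to[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Put $\tau(x)=x\tau_0(x/L)$. Then
$$|xG(x+y)-xG(\tau(x)+y)|\le x^2\mathbb I(|x|>L).\tag{4.6}$$

First suppose $|A|\le m(L)$, so that $\sigma_A\le L$. The function $g(x)=xG(\tau(x))-\sigma_A^2G'(x)$ has $\|g''\|\le C$ and $\|g'''\|\le C/L$. Lemma 4.4 gives
$$|Eg(S_A)-Eg(\sigma_AZ)|\le C|A|\Omega(L)/L.$$
By (4.6) and Lemma 4.2, removing $\tau$ costs at most $C|A|L^{2-p}\le C|A|\Omega(L)/L$. The resulting Gaussian expectation is zero, by integration by parts. This proves the first case.

For general $A$, use (4.5) with the $L$-partition. The function $xG(\tau(x)+y)-\sigma_B^2G'(x+y)$ has mixed derivative bounded by $C$. By (4.6) and Lemmas 4.1 and 4.2,
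$$|E\Psi_B(S_B,S_{A\setminus B})-E\Psi_B(S_B^*,S_{A\setminus B}^*)|\le C|\operatorname{Cov}(S_B,S_{A\setminus B})|+C|B|L^{2-p}.$$
The starred expectation is an average of $\mathcal D_B(G(\cdot+y))$ over $y$, so the first case applies to it. Sum over $B$, and use Lemma 4.3 and (4.1). ∎

We now turn to nonsmooth test functions. Put
$$\mathcal E_A(z)=E[\sigma_A^2\mathbb I(S_A>z)-S_A(S_A-z)^+],\qquad\Theta_A=\|\mathcal E_A\|.$$

**Lemma 4.6.** *If $\sigma_A>0$, then $\Theta_A\le\sigma_A^2$ and $\Delta_A\le2\Theta_A/\sigma_A^2$. Moreover, $\mathcal E_A(z+h)-\mathcal E_A(z)\le\sigma_Ah$ for $h\ge0$.*

*Proof.* The functions $(x-z)^+$ and $x-(x-z)^+$ are nondecreasing. Hence $0\le ES_A(S_A-z)^+\le\sigma_A^2$, which gives the first claim. The first term of $\mathcal E_A$ is nonincreasing and the second is $\sigma_A$-Lipschitz, which gives the last claim.

For the second claim, scale so that $\sigma_A=1$. Let $\psi$ be the bounded solution of
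$$\psi'(w)-w\psi(w)=\mathbb I(w\le y)-\Phi(y).$$
The function $w\psi(w)$ is increasing (Chen et al. [5], 2011, Lemma 2.3). By Mills' ratio, its limits at $\mp\infty$ are $\Phi(y)-1$ and $\Phi(y)$. Hence $\psi'(w)=\int\mathbb I(w>z)\,\mu(dz)$, where $\mu$ is a probability measure minus the unit mass at $y$. It follows that
$$\psi(w)-\psi(0)=\int\{(w-z)^+-(-z)^+\}\,\mu(dz).$$
Since $ES_A=0$, we get $P(S_A\le y)-\Phi(y)=\int\mathcal E_A\,d\mu$. ∎

Let $F(x)=1/(1+e^{-x})$ and $F_\ell(x)=F(x/\ell)$. We have
$$\tfrac14e^{-|x|}\le F'(x)\le e^{-|x|},\qquad|F''|\le F',\qquad|F'''|\le F'.\tag{4.7}$$
The next lemma is a version of Esseen's smoothing argument.

**Lemma 4.7.** *Let $g$ be bounded, with $g(z+h)-g(z)\le bh$ for all $z$ and all $h\ge0$, where $b\geq0$. Then for $K,L>0$,*
$$\|g\|\le\|g*F_L'\|+2KLb+4e^{-K}\|g\|.$$

*Proof.* The probability density $F_L'$ has mass at most $2e^{-K}$ outside $[-KL,KL]$. On $[z-2KL,z]$ we have $g\ge g(z)-2KLb$. Therefore
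$$g*F_L'(z-KL)\ge g(z)-2KLb-4e^{-K}\|g\|.$$
In the same way, $g*F_L'(z+KL)\le g(z)+2KLb+4e^{-K}\|g\|$. ∎

Write $\mathcal E_{A,\ell}=\mathcal E_A*F_\ell'$ and $\bar F_\ell(x)=\int_{-\infty}^xF_\ell$. Then
$$\mathcal E_{A,\ell}(z)=-\mathcal D_A(\bar F_\ell(\cdot-z)),\qquad\mathcal E_{A,\ell}'(z)=\mathcal D_A(F_\ell(\cdot-z)).\tag{4.8}$$
The following one-sided bound is the main step.

**Lemma 4.8.** *There is $\epsilon_0\in(0,1/4]$ with the following property. Let $\sigma=\sigma_A$, $0<\epsilon\le\epsilon_0$ and $s_*/\epsilon\le\ell\le\sigma$. Put*
$$\bar\Delta=\max\{\Delta_{A'}:A'\subseteq A,\ \sigma/2\le\sigma_{A'}\le2\sigma\},$$
$$Q=|A|\left\{\epsilon^{-1-\kappa}\left(\frac{\ell\omega(\ell)}\sigma+\frac{\Omega(\ell)}\ell\bar\Delta\right)+\frac{\ell\,\Omega(\sigma)}{\sigma^2}\right\}.$$
*Then $\ell\,\mathcal E_{A,\ell}'(z)\le C\epsilon^\alpha\Theta_A+CQ$ for all $z$.*

*Proof.* Let $a=\epsilon\ell$ and take the $a$-partition of $A$. Each block has $\sigma_B\le a\le\sigma/4$, so $\sigma_{A\setminus B}\in[\sigma/2,2\sigma]$. For $A'=A$ or $A'=A\setminus B$, comparison with the normal law gives
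$$Ee^{-|S_{A'}-z|/r}\le C(r/\sigma+\bar\Delta),\qquad r>0.\tag{4.9}$$
Fix a block $B$ and put $\Psi(x,y)=xF_\ell(x+y)-\sigma_B^2F_\ell'(x+y)$.

*Step 1: a function with positive mixed derivative.* Let $\bar x=\max(-a,\min(x,a))$ and
$$\chi(x)=\begin{cases}x,&|x|\le a,\\ \operatorname{sgn}(x)\,\ell\,(|x|/a)^{1/\alpha},&|x|>a.\end{cases}$$
Note that $|\chi(x)|\ge\max(|x|,\ell)$ for $|x|>a$. Define
$$\widetilde\Psi(x,y)=\Psi(\bar x,y)+\int_{\bar x}^xF_\ell(y+\chi(s))\,ds.$$
For $|x|<a$, (4.7) gives
$$\widetilde\Psi_{xy}=(F_\ell'+xF_\ell''-\sigma_B^2F_\ell''')(x+y)\ge(1-\epsilon-\epsilon^2)F_\ell'(x+y).$$
For $|x|>a$ we have $\widetilde\Psi_{xy}=F_\ell'(y+\chi(x))$. In both cases,
$$\widetilde\Psi_{xy}\ge\tfrac12F_\ell'(y+\chi(x)).\tag{4.10}$$

*Step 2: a majorant of $\Psi$.* The difference $\Psi-\widetilde\Psi$ vanishes for $|x|\le a$. It is unchanged under $(x,y)\mapsto(-x,-y)$, because $F(-w)=1-F(w)$. So let $x=at$ with $t>1$. Write $\chi=\chi(x)$ and $d=F_\ell(x+y)-F_\ell(a+y)$. Then
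$$\Psi-\widetilde\Psi=ad+\int_a^x\{F_\ell(x+y)-F_\ell(y+\chi(s))\}\,ds-\sigma_B^2\{F_\ell'(x+y)-F_\ell'(a+y)\}.\tag{4.11}$$
By (4.7), the last term is at most $\sigma_B^2d/\ell\le ad$ in absolute value.

We have $F_\ell(y+\chi)-F_\ell(y)\le e^{1-|y|/\chi}$. This is trivial for $|y|\le\chi$. Otherwise $[y,y+\chi]$ is at distance at least $|y|-\chi$ from $0$, and we use $\chi\ge\ell$. Since $a$, $x$ and $\chi(s)$ lie in $[0,\chi]$, it follows that
$$|\Psi-\widetilde\Psi|\le Cxe^{-|y|/\chi}.\tag{4.12}$$
Also $F_\ell'(y+s)\le\ell^{-1}e^{1-|y|/\chi}$ for $0\le s\le\chi$. Therefore
$$d\le\min(1,\epsilon(t-1))\,e^{1-|y|/\chi}.$$
The integrand in (4.11) is at most $d$, and it is nonpositive for $s\ge a(\epsilon t)^\alpha$. Hence
$$\Psi-\widetilde\Psi\le2a\max(1,(\epsilon t)^\alpha)\,d.$$
Treating the cases $\epsilon t\le1$ and $\epsilon t>1$ separately, we find
$$\max(1,(\epsilon t)^\alpha)\min(1,\epsilon(t-1))\le2(\epsilon t)^\alpha(1-1/t)\le\tfrac2\alpha\epsilon^\alpha(t^\alpha-1).$$
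Thus, for a suitable constant $C_1$, we have $\Psi\le\Psi^+:=\widetilde\Psi+R$, where $R=0$ for $|x|\le a$ and
$$R(x,y)=C_1\epsilon^\alpha a\{(|x|/a)^\alpha-1\}F'(y/\chi(x)),\qquad|x|>a.$$
Together with (4.12), this gives
$$0\le\Psi^+-\Psi\le C|x|\,\mathbb I(|x|>a)\,e^{-|y|/|\chi(x)|}.\tag{4.13}$$

*Step 3: decoupling.* The functions $R$ and $R_y$ are continuous across $|x|=a$. Put
$$\beta=\alpha(1-\alpha),\qquad w(y)=\ell^\beta(\ell+|y|)^{-1-\beta}.$$
For $x>a$ we have $\chi'/\chi=1/(\alpha x)$ and $t^{\alpha-1}=(\ell/\chi)^\beta$. Hence
$$|R_{xy}|\le C\epsilon^\alpha\frac{\ell^\beta}{\chi^{1+\beta}}\Big(1+\frac{|y|}\chi\Big)e^{-|y|/\chi}\le\frac{C\epsilon^\alpha\ell^\beta}{(\chi+|y|)^{1+\beta}}\le C\epsilon^\alpha w(y+\chi(x)).\tag{4.14}$$
The final bound holds for $x<-a$ by symmetry.

Let $H_B$ be the kernel of $(S_B,S_{A\setminus B})$, and define the bounded nonnegative function
$$\nu(z)=\sum_B\iint F_\ell'(y-z+\chi(x))H_B(x,y)\,dx\,dy.$$
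We have $\int w=2/\beta$. Moreover $w\le Cw*F_\ell'$, because $w(y-s)\ge w(y)/4$ for $|s|\le\ell$. Therefore
$$\sum_B\iint w(y-z+\chi(x))H_B\,dx\,dy\le C\int w(s)\nu(z+s)\,ds\le C\|\nu\|.$$
Apply Lemma 4.1 to $\Psi^+$ for each block, and use $\Psi\le\Psi^+$, (4.10) and (4.14). This gives
$$\sum_BE\Psi(S_B,S_{A\setminus B}-z)\le\sum_BE\Psi^+(S_B^*,S_{A\setminus B}^*-z)-\tfrac12\nu(z)+C_2\epsilon^\alpha\|\nu\|.\tag{4.15}$$

*Step 4: the independent terms.* By (4.13), (4.9) and Lemma 4.2, replacing $\Psi^+$ by $\Psi$ on the right of (4.15) costs at most
$$C\sum_BE\left[|S_B|\,\mathbb I(|S_B|>a)\left(\frac\ell\sigma\Big(\frac{|S_B|}a\Big)^{p/2}+\bar\Delta\right)\right]\le C|A|a^{1-p}\Big(\frac\ell\sigma+\bar\Delta\Big)\le\frac{CQ}\ell.$$
The last inequality uses $a^{1-p}\le C\omega(a)/a\le C\epsilon^{-1-\kappa}\omega(\ell)/\ell$ and (4.1).

Next, $E\Psi(S_B^*,S_{A\setminus B}^*-z)=\mathcal D_B(G)$ with $G(x)=EF_\ell(x+S_{A\setminus B}-z)$. Let $G_0(x)=EF_\ell(x+\sigma_{A\setminus B}Z-z)$. For $1\le j\le4$,
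$$\|G_0^{(j)}\|\le C\sigma^{-j},\qquad\|(G-G_0)^{(j)}\|\le\bar\Delta\int|F_\ell^{(j+1)}|\le C\bar\Delta\ell^{-j}.$$
Apply Lemma 4.5 to a multiple of $G_0$ with $L=\sigma$, and to a multiple of $G-G_0$ with $L=\ell$. We obtain
$$|\mathcal D_B(G)|\le C|B|\left(\frac{\Omega(\sigma)}{\sigma^2}+\bar\Delta\frac{\Omega(\ell)}{\ell^2}\right).$$
These bounds sum to at most $CQ/\ell$.

Finally, use (4.5) for the test function $F_\ell(\cdot-z)$. By Lemma 4.3 and (4.9), its last term is at most $C|A|\omega(a)\ell^{-1}(\ell/\sigma+\bar\Delta)\le CQ/\ell$. In view of (4.8), we have proved
$$\mathcal E_{A,\ell}'(z)+\tfrac12\nu(z)\le C_2\epsilon^\alpha\|\nu\|+CQ/\ell\quad\text{for all }z.\tag{4.16}$$

*Step 5: removing $\nu$.* Choose $\epsilon_0$ so that $C_2\epsilon_0^\alpha\le1/4$. We have $|\mathcal E_{A,\ell}'|\le\Theta_A\int|F_\ell''|\le\Theta_A/\ell$. Taking the supremum in (4.16) therefore gives $\|\nu\|\le C(\Theta_A+Q)/\ell$. Insert this on the right of (4.16), and drop $\nu(z)\ge0$ on the left. ∎

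## 5 Proofs

### 5.1 Proof of Theorem 2.1

Let $\widetilde\Omega=\Omega$ if $\kappa\ne1$, and $\widetilde\Omega(v)=\Omega(v)\log^5(e+v)$ if $\kappa=1$. This function is increasing, with $\widetilde\Omega(2v)\le C\widetilde\Omega(v)$ and $\widetilde\Omega\le C\Lambda$. By Lemma 4.6, it suffices to bound
$$N=\max\left\{\frac{\Theta_A\,\sigma_A}{|A|\,\widetilde\Omega(\sigma_A)}:A\subseteq\{1,\dots,n\},\ \sigma_A>0\right\}$$
by a constant. Fix a maximizing set $A$ and drop the subscript $A$. Maximality and Lemma 4.6 give
$$\bar\Delta\le C\Theta/\sigma^2.\tag{5.1}$$

We shall choose constants $K\ge1$, $\epsilon_*\le\epsilon_0$ and $\eta\in(0,1)$, in this order. Until then, $C$ does not depend on them.

The function $\Omega(s)/s$ decreases continuously from $2$ to $0$, and $\sigma^2\le|A|$. So we can define $\ell_0$ by
$$\Omega(\ell_0)/\ell_0=\eta\sigma^2/|A|.\tag{5.2}$$
The right side is at most $\eta$. Taking $\eta$ small in terms of $\epsilon_*$ thus ensures $\ell_0\ge3s_*/\epsilon_*$.

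If $\ell_0>\sigma$, then $\Theta\le\sigma^2\le|A|\Omega(\sigma)/(\eta\sigma)$, so $N\le1/\eta$. Assume from now on that $\ell_0\le\sigma$.

Put $\ell_j=2^j\ell_0$, and let $J$ be the largest index with $\ell_J\le\sigma$. For $0\le j\le J$, set
$$d_j=1+\min(j,J-j),\qquad\epsilon(j)=\epsilon_*d_j^{-2},\qquad K_j=K+2\log d_j\le3Kd_j.$$
Since $2^j/(1+j)^2\ge1/3$, Lemma 4.8 applies to $(\epsilon(j),\ell_j)$. By (5.1), (5.2) and (4.1),
$$|A|\,\bar\Delta\,\Omega(\ell_j)/\ell_j\le C\eta2^{-\gamma j}\Theta.$$
Hence $\ell_j\mathcal E_{\ell_j}'\le b_j$, where
$$b_j=C\Theta\left\{\epsilon(j)^\alpha+\frac{\eta2^{-\gamma j}}{\epsilon(j)^{1+\kappa}}\right\}+\frac{C|A|}\sigma\left\{\frac{\ell_j\omega(\ell_j)}{\epsilon(j)^{1+\kappa}}+\frac{\ell_j}\sigma\Omega(\sigma)\right\}.$$

At the smallest scale, Lemmas 4.6 and 4.7 give
$$\Theta\le\|\mathcal E_{\ell_0}\|+2K\ell_0\sigma+4e^{-K}\Theta,$$
and $\ell_0\sigma\le|A|\Omega(\sigma)/(\eta\sigma)$ by (5.2).

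For $j<J$, note that $\mathcal E_{\ell_j}*F'_{\ell_{j+1}}=\mathcal E_{\ell_{j+1}}*F'_{\ell_j}$. Lemma 4.7 with $L=\ell_{j+1}$ then gives
$$\|\mathcal E_{\ell_j}\|\le\|\mathcal E_{\ell_{j+1}}\|+4K_jb_j+4e^{-K}d_j^{-2}\Theta.$$

At the largest scale, $\sigma/2<\ell_J\le\sigma$. So (4.8) and Lemma 4.5 give $\|\mathcal E_{\ell_J}\|\le C|A|\Omega(\sigma)/\sigma$.

We add these inequalities. Each value of $d_j$ occurs at most twice, and $2\alpha>1$. Therefore
$$\sum_j d_j^{-2}\le C,\qquad\sum_jK_jd_j^{-2\alpha}\le CK,\qquad\sum_jd_j^{3+2\kappa}2^{-\gamma j}\le C,\qquad\sum_jK_j\ell_j\le CK\sigma.$$
We obtain
$$\Theta\le C\left(e^{-K}+K\epsilon_*^\alpha+K\eta\,\epsilon_*^{-1-\kappa}\right)\Theta+\frac{C'|A|}\sigma\Big(\Omega(\sigma)+\sum_{j=0}^Jd_j^{3+2\kappa}\ell_j\omega(\ell_j)\Big),\tag{5.3}$$
where $C'$ may depend on $K,\epsilon_*,\eta$. Choose $K$ large, then $\epsilon_*$ small, then $\eta$ small, so that the coefficient of $\Theta$ is at most $1/2$. These choices depend only on $p,\delta,c_0$.

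The last sum in (5.3) is at most $C\widetilde\Omega(\sigma)$ in each of the three cases.

- If $\kappa>1$, use $d_j\le1+j$ and $\ell_j\omega(\ell_j)\le C2^{-j(\kappa-1)/2}$, together with $\Omega(\sigma)\ge\Omega(1)$.
- If $\kappa<1$, use $d_j\le1+J-j$ and $\ell_j\omega(\ell_j)\le C2^{-(J-j)(1-\kappa)}\Omega(\sigma)$, which follows from (4.1).
- If $\kappa=1$, use $d_j\le C\log(e+\sigma)$ and $\sum_j\ell_j\omega(\ell_j)\le2\Omega(\sigma)$.

Thus $N$ is bounded by a constant, and (2.1) follows. Under (C2) we have $cn\le V_n^2\le n$ for large $n$, so $\Delta_n=O(\rho(n))$. ∎

### 5.2 Proof of Theorem 2.3

Part 1 holds because $P(S_{2n}=0)\sim(\pi n)^{-1/2}$.

For parts 2 and 3, given a centered rv $W$, put
$$I(W)=Ee^{-W^2/2}-(1+EW^2)^{-1/2}.$$
This vanishes for normal $W$, and $e^{-x^2/2}$ has total variation $2$. So the Kolmogorov distance from $W$ to the centered normal law of the same variance is at least $|I(W)|/2$. If $R$ is centered and independent of $W$, Taylor's formula gives
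$$|I(W+R)-I(W)|\le ER^2.\tag{5.4}$$
We first construct long finite vectors, called stages, and then join them.

*Stages for part 2.* Let $m\to\infty$, and let $b$ be the large root of $2b^2(1-\Phi(b))=m^{-\delta}$. Then $b^2\sim2\delta\log m$. Take the vector of Example 3.2 with $t=b\sqrt m$. A stage consists of $k=[b^2]$ independent copies of this vector. Let $n=km$ be its length and $\sqrt n\,W$ its sum. Then $t^2/n\to1$ and $EW^2=1-d$.

For $b=o(m^{1/6})$, the binomial tail is asymptotic to the normal tail (Feller [8], 1968, Section VII.6). Hence
$$q:=P(|T|>t)\sim2(1-\Phi(b)).$$
Hoeffding's bound $P(|T|>xt)\le2e^{-x^2b^2/2}$ shows that, conditionally on $|T|>t$, the ratio $|T|/t$ tends to $1$ in $L^2$. Consequently
$$d=\frac q{1-q}\left(E\Big[\frac{T^2}m\,\Big|\,|T|>t\Big]-1\right)\sim kq\sim m^{-\delta}\sim\Big(\frac{2\delta\log n}n\Big)^\delta.$$

Write $\varphi$ for characteristic functions. We have
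$$\varphi_Y(u)-\varphi_T(u)=\frac q{1-q}\left(\varphi_T(u)-E[\cos(uT)\mid|T|>t]\right).$$
For $u=s/\sqrt n$ with $s$ fixed, the bracket tends to $1-\cos s$. Since $kq\to0$, taking $k$-th powers gives
$$d^{-1}\{\varphi_W(s)-\cos^n(s/\sqrt n)\}\to e^{-s^2/2}(1-\cos s).\tag{5.5}$$
The left side is bounded uniformly in $s$, because $|x^k-y^k|\le k|x-y|$ for $|x|,|y|\le1$.

Now $Ee^{-W^2/2}=E\varphi_W(Z)$ and $|\cos^n(s/\sqrt n)-e^{-s^2/2}|\le Cs^4/n$. As $nd\to\infty$, dominated convergence yields
$$Ee^{-W^2/2}=2^{-1/2}\{1+d(1-e^{-1/4})+o(d)\}.$$
On the other hand, $(2-d)^{-1/2}=2^{-1/2}\{1+d/4+o(d)\}$. Since $1-e^{-1/4}\ne1/4$, we get $|I(W)|\ge cd$ for large $m$.

*Stages for part 3.* Take $n$ independent symmetric rv's, equal to $\pm\sqrt n$ with total probability $q=n^{-p/2}$ and to $\pm1$ otherwise. Their $p$-th absolute moments are at most $2$. Let $\sqrt n\,W$ be their sum and put $d=nq$, so that $EW^2=1+d+o(d)$.

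The characteristic function of one summand at $s/\sqrt n$ is
$$\cos(s/\sqrt n)+q\{\cos s-\cos(s/\sqrt n)\}.$$
So (5.5) holds with the opposite sign of the limit. The same computation gives $|I(W)|\ge cd=cn^{-(p-2)/2}$.

*Joining the stages.* In both cases $nd\to\infty$. Concatenate independent stages whose lengths grow so fast that the total length $N$ preceding a stage is $o(nd)$. By (5.4), $\Delta_{N+n}\ge cd$ at the end of every sufficiently late stage. This gives both lower bounds.

In part 3, (C1) and (C2) are immediate, and (C0) holds after dividing by $2^{1/p}$.

In part 2 the sequence is NA, since a union of independent NA families is NA (Joag-Dev and Proschan [12], 1983). Start with $m$ so large that $d\le2m^{-\delta}\le1/2$ in all stages. For an index in a block of length $m$, the sum in (C1) vanishes when $r\ge m$, and is at most $d\le2r^{-\delta}$ otherwise. Also $V_n^2\ge n/2$ for all $n$. ∎

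### 5.3 Proof of Theorem 2.5

We have $0\le E_k(x,s)\le C2^k$, and $E_k(x,s)=0$ unless $|x-s|\le C2^{-k}$. So the weights $w_i=\int_{\Gamma_i}E_k(x,s)\,ds$ satisfy $0\le w_i\le C_3/N_n$. They vanish outside an interval of at most $CN_n$ indices.

On this interval, the rv's $X_i=N_nw_i\varepsilon_i/C_3$ are centered and LNQD. They satisfy (C0) and (C1) with the same constants as the errors. Their sum is $N_n(f_n(x)-Ef_n(x))/C_3$, and its variance lies between $cN_n$ and $CN_n$ for large $n$. Inequality (2.1) gives the first assertion.

The second assertion follows because a shift by $h$ changes $\Phi$ by at most $|h|/\sqrt{2\pi}$. ∎

## 6 Conclusion

LNQD sequences satisfy the Berry–Esseen theorem at the classical rate $n^{-1/2}$ under (C0)–(C2) with $p>3$ and $\delta>1/2$. When $p<3$ or $\delta<1/2$, the exact worst-case rate is $n^{-(p-2)/2}+(\log n/n)^\delta$. These assumptions give no CLT for LENQD sequences with $M>1$. The correct logarithmic factor on the boundary $\min(p-2,2\delta)=1$ remains open.
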